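\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ts}{\theta_\star}

\title{\bf A short proof that Pflug's diagnostic terminates for
stochastic gradient descent with constant learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pflug's diagnostic stops stochastic gradient descent when the accumulated inner
product of consecutive gradients turns negative. The main theorem of Chee and
Toulis (2018) states that the increments of this statistic eventually have
negative mean, and that the diagnostic stops almost surely. We give a short,
elementary proof of both statements. The first reduces to one displayed line.
The second, originally justified by an appeal to the law of large numbers,
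follows from convexity: the statistic becomes a supermartingale once the excess
loss, divided by the learning rate, is added to it. This argument needs no
stationary distribution and no ergodic theorem, and it dispenses with the
original lower bound on the learning rate. For smooth convex losses, we remove
that bound from the first statement as well.
\end{abstract}

\section{Introduction}
Let $x\in\mathbb{R}^p$ be a random feature vector, $y$ a response, and $\ell$ a
loss function. The task is to find
\[
\ts=\arg\min_{\theta\in\mathbb{R}^p}F(\theta),
\qquad F(\theta)=\E\,\ell(y,x^\top\theta).
\]
Given independent copies $(x_n,y_n)$ of $(x,y)$, stochastic gradient descent
(SGD) with constant learning rate $\gamma>0$ computes
\begin{equation}\label{eq:sgd}
\theta_n=\theta_{n-1}-\gamma g_n,
\qquad g_n=\nabla\ell(y_n,x_n^\top\theta_{n-1}).
\end{equation}
The iterates first approach $\ts$ and then fluctuate around it. A classical way
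to tell these two phases apart is to add up the inner products
$g_n^\top g_{n+1}$ and stop when the total is negative
\citep{pflug1983,pflug1990}. This paper concerns the most basic guarantee for
that rule, which is that it stops.

\subsection{Related work and contributions}
The guarantee is Theorem~2 of \citet{chee2018}. They bound
$\E(g_n^\top g_{n+1})$ by a negative number for large $n$, and then invoke the
law of large numbers to conclude termination. The second step needs an argument
of its own, since the summands are dependent and are not identically
distributed. The natural way to supply one is to prove that the Markov chain
\eqref{eq:sgd} is ergodic and to transfer the sign to its stationary law. That
route relies on further structure, such as a contraction
\citep{dieuleveut2020} or a noise component with positive density
\citep{yu2020}. We know of no earlier complete proof of termination in the
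setting of Chee and Toulis.

The work closest to ours is \citet{chee2020}, on SGD with momentum. For zero
momentum, their bound on the mean inner product is what our
Equation~\eqref{eq:mean} gives when the one-step decrease of $F$ is replaced by
the whole excess loss, so the one-step estimate should be credited to them. The
replacement again leads to a lower bound on $\gamma$, and they too infer
termination from the sign of the mean. We keep the one-step decrease, because it
telescopes. A related idea appears in \citet{yaida2019}, who derives identities
for SGD from the fact that the mean loss is constant at stationarity.

\citet{pesme2020} obtain the negative sign at stationarity, for small $\gamma$,
from an expansion that assumes five derivatives of $F$ and six moments of the
noise. They also show that the diagnostic can stop far too early; our results
concern whether it stops and do not address that criticism. Finally, drift
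arguments for nonnegative processes are classical \citep{robbins1971}. See
\citet{jahn2026} for a recent one that proves termination of a different
stopping rule for SGD.

\subsubsection{Overview of results and contributions}
Section~\ref{sec:diagnostic} exhibits the supermartingale
(Theorem~\ref{thm:drift}) and states the theorem of Chee and Toulis in a
slightly stronger form (Theorem~\ref{thm:main}). Our proof of its first part is
their calculation, shortened by averaging over the data at the outset. The new
argument is the proof of termination. Beyond convexity, it uses the
Cauchy--Schwarz inequality, Fatou's lemma and Egorov's theorem.
Section~\ref{sec:quadratic} rederives their closed formula for quadratic loss in
a few lines, and Section~\ref{sec:extension} removes the lower bound on the
learning rate for smooth convex losses. Neither section is needed for the main
theorem. The proofs are in Appendix~\ref{sec:proofs}.

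\section{Convergence diagnostic}\label{sec:diagnostic}
Write $g(\theta)=\nabla\ell(y,x^\top\theta)$. Throughout, the loss is
continuously differentiable in $\theta$ and its gradient is unbiased,
$\E g(\theta)=\nabla F(\theta)$. The starting point $\theta_0$ is square
integrable and independent of the data, and $\F_n$ is the $\sigma$-field
generated by $\theta_0$ and the first $n$ observations. The hypotheses of
\citet[Appendix~A, Theorem~2]{chee2018} are the following, with positive
constants $M,L,\tau,K,\mu$ and the abbreviation $m=\mu K$.
\begin{enumerate}
\item[(o)] $\E\|\theta_n-\ts\|^2$ is finite for all $n$, and is at most
$\gamma M$ for large $n$.
\item[(a)] For each $\theta$ we have $g(\theta)=f(x,\theta)+e$, where
$f(x,\cdot)$ is $L$-Lipschitz, $\E(e\mid x)=0$ and $\E\|e\|^2\ge\tau^2$. The
noise $e$ may depend on $\theta$.
\item[(b)] For all $\theta,z\in\mathbb{R}^p$,
\[
\E\big(f(x,\theta-\gamma z)^\top z\big)\le
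\E\big(f(x,\theta)^\top z\big)-\gamma K\,z^\top Cz,
\]
where $C$ is a positive definite matrix with least eigenvalue $\mu$.
\item[(c)] $\gamma>(L^2M-m\tau^2)/(mL^2M)$; equivalently,
$(1-\gamma m)L^2M<m\tau^2$.
\end{enumerate}

{\em Remarks.} Chee and Toulis obtain (o) by supposing that the error bounds of
\citet{moulines2011} and \citet{needell2014} apply. Those bounds concern convex
differentiable losses, whose gradients are continuous, so our standing
conventions are part of the same setting. Continuity is used only in the proof
of termination.

Averaging (a) and (b) over the data shows that $\nabla F=\E f(x,\cdot)$ is
$L$-Lipschitz and that, for all $\theta$ and $z$,
\begin{align}
\E\|g(\theta)\|^2=\E\|f(x,\theta)\|^2+\E\|e\|^2
 &\ge\|\nabla F(\theta)\|^2+\tau^2,\label{eq:noise}\\
z^\top\nabla F(\theta-\gamma z)
 &\le z^\top\nabla F(\theta)-\gamma m\|z\|^2.\label{eq:convex}
\end{align}
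Equation~\eqref{eq:convex} says exactly that $F$ is $m$-strongly convex. The
proofs use (a) and (b) only through these three facts.

\subsection{{\tt Pflug} diagnostic}
Fix a burn-in length $b\ge1$. The statistic and the time at which the diagnostic
stops are
\[
S_1=0,\qquad S_{n+1}=S_n+g_n^\top g_{n+1},\qquad
T=\inf\{n>b:\ S_n<0\}.
\]
Our starting point is that any expected gain in $S_n$ has to be paid for by a
decrease in the loss.

\begin{theorem}\label{thm:drift}
Suppose that $F$ is $m$-strongly convex with Lipschitz gradient, and that every
$\theta_n$ is square integrable. Then
\[
X_n=S_n+\frac{F(\theta_{n-1})-F(\ts)}{\gamma}
\]
is integrable, $X_n\ge S_n$, and for every $n\ge1$,
\[
\E(X_{n+1}\mid\F_n)\le X_n-\frac{\gamma m}{2}\|g_n\|^2 .
\]
\end{theorem}

{\em Remarks.} Taking expectations gives
\begin{equation}\label{eq:mean}
\E(S_{n+1}-S_n)\le\frac{\E F(\theta_{n-1})-\E F(\theta_n)}{\gamma}
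-\frac{\gamma m}{2}\,\E\|g_n\|^2 .
\end{equation}
The two terms correspond to the two phases of SGD. The partial sums of the first
never exceed $(\E F(\theta_0)-F(\ts))/\gamma$, and this term vanishes if the
chain is stationary. By \eqref{eq:noise}, the second subtracts at least
$\gamma m\tau^2/2$ at every step.

We now state the main theorem. Here $t_+=\max(t,0)$.

\begin{theorem}\label{thm:main}
Suppose that (o), (a) and (b) hold.
\begin{enumerate}
\item[(i)] If (c) holds, then for all large $n$,
\[
\E(S_{n+1}-S_n)\le\gamma\big[(1-\gamma m)_+L^2M-m\tau^2\big]<0 .
\]
\item[(ii)] Whether or not (c) holds, $T<\infty$ almost surely, for every
burn-in length $b$.
\end{enumerate}
\end{theorem}

{\em Remarks.} The original proof of (i) bounds $\|f(x,\theta)\|$ by
$L\|\theta-\ts\|$ and multiplies the squared bound by $1-\gamma m$. These steps
presume that $f(x,\ts)=0$ and that $\gamma m\le1$. Our version needs neither.

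The reason for (ii) is that, after burn-in, $X_n$ is nonnegative for as long as
the diagnostic runs, and a nonnegative quantity cannot lose a fixed amount per
step forever. The proof checks that the loss per step stays bounded away from
zero, and that the final jump of $S_n$ below zero is too small to offset it.

\subsection{Illustration}
A negative mean increment does not by itself force termination. Take $p=1$,
$x=1$, $\gamma=1$, $\theta_0=1$ and $\ell(y,u)=yu^2/2$, where $y$ equals $0$,
$1$, $3$ with probabilities $1/3$, $1/2$, $1/6$. Then $y$ has mean and variance
$1$, and $\theta_n=(1-y_n)\theta_{n-1}$. Hence $\E\theta_n^2=1$ and
\[
\E(S_{n+1}-S_n)=\E\big(y(1-y)\big)=-1\qquad\text{for every }n .
\]
Yet with probability $1/2$ we have $y_1=1$. In that case all later gradients
vanish, $S_n=0$ for all $n$, and $T=\infty$.

In this example $f(x,\theta)=\theta$ and $e=(y-1)\theta$. If the noise bound in
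(a) were required only on average along the trajectory, every hypothesis would
hold with $L=m=M=\tau=1$. That weaker reading suffices for part (i), with the
same proof. For termination, the bound must be read as holding at each fixed
$\theta$, as we have stated it. Our proof of (ii) uses it only at $\theta=\ts$.

\section{Quadratic loss model}\label{sec:quadratic}
Averaging over the newer observation first also shortens the exact computation
for $\ell(y,x^\top\theta)=(y-x^\top\theta)^2/2$.

\begin{theorem}\label{thm:quadratic}
Let the loss be quadratic and let $y=x^\top\ts+\varepsilon$, where
$\E(\varepsilon\mid x)=0$, $\E(\varepsilon^2\mid x)=\sigma^2$ and
$\E\|x\|^4<\infty$. Put $H=\E(xx^\top)$ and
$D=\E\big((x^\top Hx)\,xx^\top\big)$. Then
\[
\E(S_{n+2}-S_{n+1}\mid\theta_n=\theta)
=(\theta-\ts)^\top(H^2-\gamma D)(\theta-\ts)
-\gamma\sigma^2\operatorname{tr}(H^2).
\]
\end{theorem}

{\em Remarks.} This is Theorem~3 of \citet{chee2018}, with the conditions on
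$\varepsilon$ that their proof uses written out. Their constants agree with
ours, because $\E\big(x_1x_2^\top(x_1^\top x_2)\big)=H^2$,
$\E\big(x_1x_1^\top(x_1^\top x_2)^2\big)=D$ and
$\E\big((x_1^\top x_2)^2\big)=\operatorname{tr}(H^2)$.

\section{Extension to small learning rates}\label{sec:extension}
Condition (c) is restrictive. Assume (o), (a), (b) and $\gamma\le1/L$. By
\eqref{eq:noise} and the Lipschitz bound,
\[
\E\|\theta_n-\ts\|^2\ge(1-\gamma L)^2\,\E\|\theta_{n-1}-\ts\|^2+\gamma^2\tau^2 .
\]
Taking upper limits and using (o) gives $\tau^2\le ML(2-\gamma L)$. Substituting
this into (c) gives $L<2m$. For such learning rates, therefore, (c) confines the
theorem to problems with condition number below two. When the individual losses
are smooth and convex, Equation~\eqref{eq:mean} lets us discard the condition.

\begin{theorem}\label{thm:extension}
Suppose that $\theta\mapsto\ell(y,x^\top\theta)$ is almost surely convex with
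$L$-Lipschitz gradient, that $F$ is $m$-strongly convex, and that
$0<\E\|g(\ts)\|^2<\infty$. Then $\tau_0^2=\inf_\theta\E\|g(\theta)\|^2$ is
positive. For every $\gamma\in(0,2/L)$, we have $T<\infty$ almost surely and
\[
\E(S_{n+1}-S_n)\le-\frac{\gamma m\tau_0^2}{2}+O(\rho^n),
\qquad \rho=\sqrt{1-\gamma m(2-\gamma L)}<1 .
\]
\end{theorem}

{\em Remarks.} The expansion of \citet{pesme2020} identifies the exact leading
constant as $\gamma\to0$. Theorem~\ref{thm:extension} gives only an upper bound,
but it settles the sign on the whole range $0<\gamma<2/L$ and needs no higher
derivatives or moments. The one additional ingredient in its proof is the
standard coupling of two runs through common data, as in
\citet{dieuleveut2020}.

\section{Conclusion}
Pflug's statistic differs from a supermartingale by a multiple of the excess
loss. This observation gives almost sure termination directly, with no study of
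the limiting law of the iterates. It would be useful to know whether it also
gives sharp bounds on the stopping time, and whether there is an analogous
potential for implicit updates or for momentum.

\appendix
\section{Proofs of theorems}\label{sec:proofs}
We write $\E(Z;A)$ for $\E(Z\mathbf{1}_A)$. Throughout we use
$\E(g_{n+1}\mid\F_n)=\nabla F(\theta_n)$ and $\nabla F(\ts)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Each $g_n=(\theta_{n-1}-\theta_n)/\gamma$ is square integrable and $F$ grows at
most quadratically, so $X_n$ is integrable. Also $X_n\ge S_n$, because $\ts$
minimizes $F$. Since $\theta_{n-1}=\theta_n+\gamma g_n$, strong convexity at
$\theta_n$ gives
\[
F(\theta_{n-1})\ge F(\theta_n)+\gamma\,g_n^\top\nabla F(\theta_n)
+\frac{\gamma^2m}{2}\|g_n\|^2 .
\]
Divide by $\gamma$ and note that
$g_n^\top\nabla F(\theta_n)=\E(S_{n+1}-S_n\mid\F_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
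By (o) and \eqref{eq:sgd}, $G^2=\sup_n\E\|g_n\|^2$ is finite.

\smallskip\noindent
(i) Put $u=\E\|\nabla F(\theta_{n-1})\|^2$. By \eqref{eq:convex} and then
\eqref{eq:noise},
\[
\E(g_n^\top g_{n+1})=\E\big(g_n^\top\nabla F(\theta_{n-1}-\gamma g_n)\big)
\le u-\gamma m\,\E\|g_n\|^2\le(1-\gamma m)u-\gamma m\tau^2 .
\]
For large $n$ we have $0\le u\le\gamma L^2M$. This gives the stated bound, which
is negative by (c) and $\tau>0$.

\smallskip\noindent
(ii) First, $\kappa=\inf_\theta\E\|g(\theta)\|$ is positive. Otherwise
$\E\|g(\vartheta_k)\|\to0$ for some sequence $\vartheta_k$. Then
$\nabla F(\vartheta_k)\to0$, so $\vartheta_k\to\ts$ by strong convexity.
Continuity and Fatou's lemma give $\E\|g(\ts)\|=0$, contradicting
\eqref{eq:noise}.

Suppose that $\P(T=\infty)>0$, and let $q_n=\P(T=n+1\mid\F_n)$. Since
$\sum_n\E q_n\le1$, we have $q_n\to0$ almost surely. By Egorov's theorem, the
convergence is uniform on a subset of $\{T=\infty\}$ of positive probability. So
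there are positive constants $\delta_n\to0$ for which the decreasing events
\[
A_n=\{T>n,\ \text{and } q_k\le\delta_k^2\text{ for all }k\le n\}\in\F_n
\]
satisfy $\P(A_n)\downarrow a>0$. The Cauchy--Schwarz inequality gives two
estimates on these events:
\begin{gather}
\E(\|g_n\|^2;A_n)^{1/2}\ge\E(\|g_n\|;A_n)
\ge\kappa\,\P(A_{n-1})-G\,\P(A_{n-1}\setminus A_n)^{1/2}
\longrightarrow\kappa a,\label{eq:drift}\\
\E\big(\|g_n\|\,\|g_{n+1}\|;A_n\cap\{T=n+1\}\big)
\le G\,\E(\|g_n\|^2q_n;A_n)^{1/2}\le G^2\delta_n.\label{eq:jump}
\end{gather}

Now let $n>b$ and $v_n=\E(X_n;A_n)$. On $A_n$ we have $X_n\ge S_n\ge0$, so
$v_n\ge0$. On the same event, $X_{n+1}\ge0$ unless $T=n+1$, and in that case
$X_{n+1}\ge S_{n+1}\ge-\|g_n\|\,\|g_{n+1}\|$. Hence \eqref{eq:jump} gives
$\E(X_{n+1};A_n\setminus A_{n+1})\ge-G^2\delta_n$, and by
Theorem~\ref{thm:drift},
\[
v_{n+1}\le\E(X_{n+1};A_n)+G^2\delta_n
\le v_n-\frac{\gamma m}{2}\,\E(\|g_n\|^2;A_n)+G^2\delta_n .
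\]
By \eqref{eq:drift}, $\limsup_n(v_{n+1}-v_n)\le-\gamma m\kappa^2a^2/2<0$. This
is impossible for a sequence of nonnegative numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Put $\eta=\theta-\ts$ and $g=g(\theta)=(x^\top\eta-\varepsilon)x$. Then
$\E g=H\eta$ and $\nabla F(\theta-\gamma g)=H\eta-\gamma Hg$, so the required
conditional expectation is
\[
\E\big(g^\top\nabla F(\theta-\gamma g)\big)
=\eta^\top H^2\eta-\gamma\,\E\big((x^\top\eta-\varepsilon)^2\,x^\top Hx\big).
\]
Given $x$, the mean of $(x^\top\eta-\varepsilon)^2$ is
$(x^\top\eta)^2+\sigma^2$. The last expectation therefore equals
$\eta^\top D\eta+\sigma^2\operatorname{tr}(H^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
The argument for $\kappa>0$ above applies, and $\tau_0\ge\kappa$.

Fix $\theta,\theta'$ and put $d=g(\theta)-g(\theta')$. For a convex function
with $L$-Lipschitz gradient, such a difference of gradients satisfies
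$\|d\|^2\le L\,d^\top(\theta-\theta')$ \citep[Theorem~2.1.5]{nesterov2004}.
Together with strong convexity of $F$, this yields
\[
\E\|\theta-\theta'-\gamma d\|^2
\le\|\theta-\theta'\|^2-\gamma(2-\gamma L)\,\E\big(d^\top(\theta-\theta')\big)
\le\rho^2\|\theta-\theta'\|^2 .
\]
Consider a second run that skips the first observation: set
$\theta_1'=\theta_0$, and for $n\ge2$ obtain $\theta_n'$ from $\theta_{n-1}'$ by
the SGD step with data $(x_n,y_n)$. Then $\theta_n'$ has the law of
$\theta_{n-1}$. Write $\|Z\|_{2}=(\E\|Z\|^2)^{1/2}$. We have
$\|g_1\|_2\le\|g(\ts)\|_2+L\|\theta_0-\ts\|_2<\infty$, and
\[
\|\theta_n-\theta_n'\|_2\le\gamma\|g_1\|_2\,\rho^{n-1}.
\]
Consequently $\|\theta_n-\ts\|_2\le\|\theta_{n-1}-\ts\|_2+O(\rho^n)$, so (o)
holds for some $M$. Moreover,
\[
|F(\theta_n')-F(\theta_n)|\le
L\|\theta_n-\theta_n'\|\big(\|\theta_n-\ts\|+\|\theta_n'-\ts\|\big),
\]
so the Cauchy--Schwarz inequality gives
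$\E F(\theta_{n-1})-\E F(\theta_n)=O(\rho^n)$. Equation~\eqref{eq:mean} now
gives the stated bound.

Finally, the proof of Theorem~\ref{thm:main}(ii) used only (o), the strong
convexity and Lipschitz gradient of $F$, the continuity of $g$, and
$\E\|g(\ts)\|>0$. All of these hold here, so $T<\infty$ almost surely.
\end{proof}

\end{document}
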